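\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Dmix}{\mathcal D_{\mathrm{mix}}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Leave-One-Out Proof of the Mixed Fidelity Rate\\ for Logit Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator for mixed data must learn the mass of each category and the numerical law within it, and rare categories supply few observations for the second task. Shen and Shen (2026) quantified this by a nonparametric rate for componentwise Logit Flow Matching. We give a short proof of their rate, for the same least-squares estimator, with the same exponents and no logarithmic loss. One leave-one-out identity supplies the bias, the variance and the effective sample size of every cell. A ratio bound for softmax probabilities handles decoding. The statistical argument uses only first and second moments, and no regression theorem is quoted. It also closes a gap in the original proof, which applies an empirical-norm bound in the population norm.
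\end{abstract}

\section{Introduction}

A row of a mixed table consists of a numerical vector $X^{(c)}\in\R^p$ and a category $D\in\{1,\dots,K\}$. Among $n$ rows, a category of probability $\pi_k^\star$ occurs about $n\pi_k^\star$ times. An error bound for a generative model should therefore involve the sample size $n$ for the category probabilities and $n\pi_k^\star$ for the numerical law in cell $k$.

\citet[Theorem~6.6]{shen2026} give such a bound for Flow Matching \citep{lipman2023}. Their componentwise generator uses one flow in logit coordinates for the category and one numerical flow for each cell, all fitted by least squares over linear sieves. Their proof passes through a spectral bound for the categorical Fisher matrix, a Lipschitz bound for softmax, a Wasserstein stability theorem and two corollaries, a sieve regression rate, and a change of measure.

The statistical difficulty lies in the regression rate. Least squares controls the error at the training inputs, but the flow evaluates the field elsewhere. For this step the original proof quotes \citet[Theorem~11.1]{gyorfi2002}, which bounds only the error at the training inputs. The two errors can differ greatly: a basis function whose support contains no observation can be added to the fit with any coefficient. The original proof also replaces the random count of cell $k$ by its mean.

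This paper treats these points together. We add one fresh record to the sample and project the responses onto the sieve multiplied by the cell indicator. By symmetry, the fresh record has the same expected squared error as each training record. The bias, the variance and the factor $n\pi_k^\star$ can then be read from this single projection.

\subsection{Related Work and Positioning}

The model, the discrepancy and the rate are due to \citet{shen2026}, and we know of no other proof of their theorem. We keep their use of Gronwall's inequality and of a density ratio. Stability bounds of this kind are standard in Flow Matching \citep{albergo2023,benton2023}. \citet{fukumizu2024} and \citet{gao2026} obtain rates for neural estimators under different hypotheses.

There are two usual ways to pass from empirical to population error. Covering numbers give a bound for a truncated estimator with an extra logarithm \citep[Theorem~11.3]{gyorfi2002}. Concentration of the full Gram matrix requires conditions on the input law \citep{newey1997,cohen2013} that the mixed rate theorem does not impose. We need neither.

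The closest work in method is the leave-one-out analysis of \citet{forster2002}. \citet{mourtada2021} adapted it to truncated least squares, and \citet{yang2023} applied it to series regression. Lemma~\ref{lem:loo} is a variant of their argument, and the identity in its proof is classical. Those papers modify the predictor at points of high leverage. Here the learned field is left unchanged, and leverage enters only the analysis. The variance calculation in Lemma~\ref{lem:envelope} is that of \citet{newey1997}, applied to the time variable alone.

\subsection{Contributions}

The proof is simplified in three places.

\medskip
\noindent\textit{(1) Population error from one identity.}
The leave-one-out identity replaces the quoted regression theorem, the population projection, and the missing comparison of norms on the space--time sieve.

\medskip
\noindent\textit{(2) Imbalance without cell counts.}
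Every regression is written on all $n$ records. Small and empty cells need no binomial estimate.

\medskip
\noindent\textit{(3) Decoding without derivatives.}
We bound the probability of decoding the wrong category directly. This removes the softmax Jacobian, its spectral bound, the smoothed marginal, and the factor $\sqrt K$ in the decoding constant.

\section{Mathematical Background}

\noindent\textit{Notation.}
Stars denote population objects and hats denote learned ones. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. The symbol $\E_0$ averages over the randomness used in generation, with the training data held fixed.

\subsection{Mixed Distributions and Logit Coordinates}

Let $K\ge2$. Under the data law $P^\star$, let $\pi^\star$ be the law of $D$ and $P_k^\star$ the law of $X^{(c)}$ given $D=k$. Define $\widehat\pi$ and $\widehat P_k$ likewise for the generated law $\widehat P$. The mixed discrepancy is
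\[
\Dmix(P^\star,\widehat P)
=TV(\pi^\star,\widehat\pi)+\sum_k\pi_k^\star\,W_2(P_k^\star,\widehat P_k).
\]
Cells of zero mass are omitted from such sums.

For $z\in\R^{K-1}$, set $z_K=0$ and $S_k(z)=e^{z_k}/\sum_{j=1}^Ke^{z_j}$. Given $\varepsilon\in(0,1)$, category $k$ is encoded by the point $\eta(k)\in\R^{K-1}$ with
\[
S_j(\eta(k))=(1-\varepsilon)\mathbf 1\{j=k\}+\varepsilon/K,
\qquad j=1,\dots,K.
\]

\subsection{Componentwise Flow Matching}

The generator has $K+1$ components. Each has a target law on some $\R^q$ and uses a given record with some probability $\pi$.
\begin{itemize}[itemsep=0pt]
\item Component $Z$ targets the law of $\eta(D)$ and uses all records. Here $q=d_Z=K-1$ and $\pi=1$.
\item Component $k$ targets $P_k^\star$ and uses the records with $D=k$. Here $q=p$ and $\pi=\pi_k^\star$.
\end{itemize}

Fix a component, and put $N=n\pi$ and $d=q+1$. Let $Y_0$, $Y_1$ and $T$ be independent draws from the base law, the target law and $\mathrm{Unif}(0,1)$. Define
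\[
X=\bigl(T,(1-T)Y_0+TY_1\bigr),\qquad U=Y_1-Y_0,\qquad v^\star(X)=\E[U\mid X],
\]
and let $\mu$ be the law of $X$.

The $n$ records give i.i.d.\ triples $(I_i,X_i,U_i)$, where $I_i\sim\mathrm{Bernoulli}(\pi)$ indicates that record $i$ is used and $(X_i,U_i)$ is a copy of $(X,U)$. For an unused record the pair is irrelevant and we fill in an independent copy, so that $I_i$ is independent of $(X_i,U_i)$. Given an $m$-dimensional linear space $\mathcal F_m$ of scalar functions, the learned field is any measurable choice of
\[
\hat v\in\operatorname*{arg\,min}_{f\in\mathcal F_m^q}\ \sum_{i=1}^nI_i\,|U_i-f(X_i)|^2 .
\]

Let $Y_t^\star$ and $\widehat Y_t$ be the flows of $v^\star$ and $\hat v$, started from the same fresh base draw. As in the model of \citet[Corollaries~5.6 and~5.7]{shen2026}, $Y_1^\star$ has the target law. The velocity error and the terminal error are
\[
w=\hat v-v^\star,\qquad
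\rho=\bigl(\E_0|\widehat Y_1-Y_1^\star|^2\bigr)^{1/2}.
\]
A subscript $Z$ or $k$ identifies the component when needed. To generate a record, run component $Z$, draw $\widehat D$ from $S(\widehat Y_1)$, and run component $\widehat D$ from an independent base draw.

\begin{assumption}[Regularity]\label{ass:reg}
Each component satisfies the following conditions.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The interpolation and the flows take values in a bounded domain $\mathcal Y$. The field $v^\star$ is $\alpha$-H\"older on $[0,1]\times\mathcal Y$, with $\alpha=\alpha_Z$ for component $Z$ and $\alpha=\alpha_c$ otherwise. The conditional variance of $U$ given $X$ is bounded.
\item The law of $(T,Y_T^\star)$ is at most $\kappa\mu$.
\item For every $t$, the map $\hat v(t,\cdot)$ is $L$-Lipschitz on $\mathcal Y$.
\end{enumerate}
\end{assumption}

These are Assumptions~6.2 and~6.4 of \citet{shen2026} and the Lipschitz hypothesis of their theorem, which we need only for the learned field. Remark~\ref{rem:leave} covers learned flows that leave $\mathcal Y$. By (i), we may fix $R>0$ with
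\[
\operatorname{diam}\mathcal Y\le R,\qquad |v^\star|\le R,\qquad \E\bigl[|U|^2\mid X\bigr]\le R^2 .
\]

\subsection{Sieve Spaces}

As in \citet[Appendix~A.5]{shen2026}, $\mathcal F_m$ is a standard spline or wavelet space: a tensor-product space of order greater than $\alpha$, on a regular grid of $[0,1]$ times a box containing $\mathcal Y$. H\"older functions on the domain are understood as restrictions of H\"older functions on this box. We use only two properties of these spaces. For a constant $A$ independent of $m$,
\begin{align}
b_m:=\inf_{f\in\mathcal F_m^q}\|f-v^\star\|_\mu&\le Am^{-\alpha/d},\label{eq:approx}\\
\sup_t f(t,y)^2&\le A\sqrt m\,\|f(\cdot,y)\|_2^2
\qquad(f\in\mathcal F_m,\ y\in\mathcal Y).\label{eq:slice}
\end{align}

The first is the classical approximation bound, valid even in the uniform norm \citep{schumaker2007,cohen1993}. The original proof uses it too. The second holds because the grid has $J\lesssim m^{1/d}\le\sqrt m$ time intervals. A spline is a polynomial of fixed degree on each interval, so equivalence of norms for polynomials gives the factor $O(J)$. For wavelets, Cauchy--Schwarz gives the same factor, since the orthonormal scaling functions have size $O(\sqrt J)$ and bounded overlap.

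\section{Stability Analysis}

This section reduces the mixed discrepancy to the velocity error along population trajectories.

\begin{lemma}[Coupling bounds]\label{lem:coupling}
Under Assumption~\ref{ass:reg},
\begin{equation}\label{eq:decode}
\Dmix(P^\star,\widehat P)\le\varepsilon+2\rho_Z+\sum_k\pi_k^\star\rho_k,
\end{equation}
and in each component
\begin{equation}\label{eq:gronwall}
|\widehat Y_1-Y_1^\star|\le e^L\int_0^1|w(t,Y_t^\star)|\,dt .
\end{equation}
\end{lemma}

\begin{proof}
In component $Z$, write $Y_1^\star=\eta(D)$ with $D\sim\pi^\star$, and let $u=|\widehat Y_1-Y_1^\star|$. Moving from $Y_1^\star$ to $\widehat Y_1$ changes each weight $e^{z_j}$ by a factor between $e^{-u}$ and $e^u$. Hence
\[
S_D(\widehat Y_1)\ge(1-\varepsilon)e^{-2u}\ge1-\varepsilon-2u .
\]
Thus $\widehat D\ne D$ with probability at most $\varepsilon+2\rho_Z$, which bounds $TV(\pi^\star,\widehat\pi)$. The definition of $W_2$ gives $W_2(P_k^\star,\widehat P_k)\le\rho_k$, and \eqref{eq:decode} follows. Gronwall's inequality gives \eqref{eq:gronwall}, because $\Delta_t=\widehat Y_t-Y_t^\star$ satisfies $\Delta_0=0$ and $|\dot\Delta_t|\le L|\Delta_t|+|w(t,Y_t^\star)|$.
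\end{proof}

\section{Statistical Convergence Rates}

This section states two moment bounds for a single component and then the main theorem. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{Velocity Regression with One Additional Record}

\begin{lemma}[Leave-one-out bound]\label{lem:loo}
There is a function $h:[0,1]\times\mathcal Y\to[0,1]$, depending on the training data, such that
\[
\E\|h\|_\mu^2\le\frac mN,
\qquad
\E\|(1-h)w\|_\mu^2\le b_m^2+R^2\frac mN .
\]
\end{lemma}

The value $h(x)$ is the leverage that a new record at $x$ would have. If the learned field is uniformly bounded, the splitting $w=(1-h)w+hw$ already gives the regression rate. Assumption~\ref{ass:reg} restricts only the spatial variation of $\hat v$, so we must also bound its size as a function of time. Here the input law is known, since $T$ is uniform.

\begin{lemma}[Envelope in time]\label{lem:envelope}
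There are a function $M$ on $[0,1]$ and a number $\delta\in[0,1]$, depending on the training data, such that $|w(t,y)|\le M(t)$ on $[0,1]\times\mathcal Y$ and
\[
\E\delta\le A\sqrt{\frac mN},
\qquad
\bigl(\E\bigl[(1-\delta)^2\|M\|_2^2\bigr]\bigr)^{1/2}\le2(L+1)R .
\]
\end{lemma}

\subsection{Main Result: Mixed Fidelity Rate}

\begin{theorem}[Rate of Shen and Shen]\label{thm:main}
Suppose Assumption~\ref{ass:reg} holds, and choose $m\asymp\max(1,N)^{d/(2\alpha+d)}$ in each component. Then, for every $n\ge1$,
\[
\E\,\Dmix(P^\star,\widehat P)
\le\varepsilon+C_1n^{-\alpha_Z/(2\alpha_Z+d_Z+1)}
+\sum_k\pi_k^\star C_{2,k}(n\pi_k^\star)^{-\alpha_c/(2\alpha_c+p+1)} .
\]
Each constant depends only on $A$, $L$, $R$, $\kappa$ and the constants in the choice of $m$ for its component. For $\gamma\in(0,1)$, the same bound holds for $\Dmix(P^\star,\widehat P)$ itself with probability at least $1-\gamma$, after $C_1$ and $C_{2,k}$ are divided by $\gamma$.
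\end{theorem}

The original statement leaves the randomness of $\widehat P$ implicit, so we give both forms. No lower bound on the cell probabilities is required. The theorem follows from the explicit inequality
\begin{equation}\label{eq:oracle}
\E\min(\rho,R)\le e^L\sqrt\kappa\,b_m+\bigl\{(2L+3)e^L\sqrt\kappa+A\bigr\}R\sqrt{\frac mN},
\end{equation}
which Appendix~\ref{app:main} proves for each component.

\begin{remark}[Learned flows that leave the domain]\label{rem:leave}
Suppose instead that $\hat v(t,\cdot)$ is $L$-Lipschitz on all of $\R^q$ and that $\widehat Y_t$ may leave $\mathcal Y$. The proofs of Lemma~\ref{lem:coupling} and \eqref{eq:oracle} are unchanged. Since $\mathbb P(\rho>s)\le\E\min(\rho,R)/s$ for $0<s<R$, we get $\rho=O_p(N^{-\alpha/(2\alpha+d)})$ as $N\to\infty$. By \eqref{eq:decode}, the rate then holds in the $O_p$ sense used in \citet[Remark~6.8]{shen2026}.
\end{remark}

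\begin{remark}[Scaling and decoding]
At $\eta(D)$, the logit of $D$ exceeds every other logit by $a_K=\log\{1+K(1-\varepsilon)/\varepsilon\}$. In the notation of the proof of Lemma~\ref{lem:coupling}, maximum-probability decoding can therefore fail only if $2u\ge a_K$. For this decoder $TV(\pi^\star,\widehat\pi)\le2\rho_Z/a_K$, so the theorem holds without the term $\varepsilon$ and with $C_1/a_K$ in place of $C_1$. For randomized decoding of the scaled logits $\eta/a_K$, the factor $2$ in \eqref{eq:decode} becomes $2a_K$.
\end{remark}

\section{Discussion}

\noindent\textit{Origin of the effective sample size.}
A projection of rank at most $m$ distributes total leverage at most $m$ among the records. Records outside a cell receive none. A fresh record inside a cell of mass $\pi$ therefore has expected leverage at most $m/(n\pi)$. This one quantity controls both the variance and the weight of the region where the fit has too little data.

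\medskip
\noindent\textit{Limitations.}
We have kept the hypotheses of the original theorem, and they are severe. A bounded domain excludes a Gaussian base. Moreover, in the logit component with a bounded base, the point $Y_t=(1-t)Y_0+tY_1$ determines the prototype $Y_1$ when $t<1$ is close to $1$. Then $v^\star(t,Y_t)=Y_1-Y_0$, and continuity at $t=1$ makes $Y_0$ a function of $Y_1$. By independence, $Y_0$ is constant. Read literally, the smoothness hypothesis thus holds only in degenerate cases. \citet{mena2025} and \citet{gao2026} describe related endpoint singularities for continuous targets.

Our proof does not exploit this degeneracy. Beyond Assumption~\ref{ass:reg}, it uses only two facts about the regression pair: $T$ is uniform, and $v^\star(X)=\E[U\mid X]$. It therefore applies unchanged to other interpolations and couplings. In addition, \eqref{eq:oracle} needs $v^\star$ to be bounded but not continuous. A rate for a Gaussian base would require a separate treatment of the tails and of times near $1$, which we do not attempt.

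\appendix
\section{Supplemental Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:loo}}

Add an independent triple $(I_0,X_0,U_0)$ with the same law as the others. For a field $f$, let $\bm f$ be the array with rows $I_if(X_i)$, $0\le i\le n$. Let $\bm U$ have rows $I_iU_i$, and put $\bm\xi=\bm U-\bm v^\star$. Let $H$ be the orthogonal projection of $\R^{n+1}$ onto $\{\bm f:f\in\mathcal F_m\}$, acting on arrays column by column.

Define $h(x)\in[0,1]$ as the value of $H_{00}$ when $I_0=1$ and $X_0=x$. When $I_0=0$ we have $H_{00}=0$. Since the triples are exchangeable,
\[
\pi\,\E\|h\|_\mu^2=\E H_{00}^2\le\E H_{00}=\frac{\E\operatorname{tr}H}{n+1}\le\frac m{n+1}.
\]
This proves the first bound.

The normal equations say that $H$ annihilates the residual array $\bm U-\hat{\bm v}$ once its row $0$ is set to zero. As $H\hat{\bm v}=\hat{\bm v}$, this gives $(H\bm U-\hat{\bm v})_0=H_{00}(\bm U-\hat{\bm v})_0$. Equivalently,
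\begin{equation}\label{eq:loo}
(H\bm U-\bm v^\star)_0=(1-H_{00})\bm w_0+H_{00}\bm\xi_0 .
\end{equation}
Given everything except $U_0$, the first term on the right is fixed and the second has mean zero. Jensen's inequality, exchangeability and orthogonality give, in turn,
\[
\pi\,\E\|(1-h)w\|_\mu^2
\le\E\bigl|(H\bm U-\bm v^\star)_0\bigr|^2
=\frac{\E|H\bm U-\bm v^\star|^2}{n+1}
=\frac{\E|H\bm v^\star-\bm v^\star|^2+\E|H\bm\xi|^2}{n+1}.
\]
For every $f\in\mathcal F_m^q$, the first term in the last numerator is at most $\E|\bm f-\bm v^\star|^2=(n+1)\pi\|f-v^\star\|_\mu^2$. Given all the pairs $(I_i,X_i)$, the rows of $\bm\xi$ are independent and centered, with second moments at most $R^2$. The second term therefore equals $\E\sum_iH_{ii}|\bm\xi_i|^2\le R^2m$. Dividing by $\pi$ proves the second bound.\qed

\subsection{Proof of Lemma~\ref{lem:envelope}}

Fix $y^\circ\in\mathcal Y$ and put $c(t)=\hat v(t,y^\circ)$. Since $|\hat v(t,y)-c(t)|\le LR$, the function $M=|c|+(L+1)R$ dominates $|w|$. Write $\|g\|_n^2=N^{-1}\sum_{i=1}^nI_i|g_i|^2$, where $g_i$ is the value of $g$ at record $i$. Least squares is a projection, so $\|\hat v\|_n\le\|U\|_n$. Hence
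\[
\|c\|_n\le\|U\|_n+LR\,\|1\|_n,
\qquad
\bigl(\E\|c\|_n^2\bigr)^{1/2}\le(L+1)R .
\]

Let the entries of the vector $\varphi$ form an orthonormal basis of $\{f(\cdot,y^\circ):f\in\mathcal F_m\}$ in $L^2[0,1]$. Applying \eqref{eq:slice} to $\varphi(t)^\top\varphi(\cdot)$ gives $|\varphi(t)|^2\le A\sqrt m$. With $T_i$ the time coordinate of $X_i$, define
\[
\Gamma=\frac1N\sum_{i=1}^nI_i\,\varphi(T_i)\varphi(T_i)^\top,
\qquad
\delta=\min\{1,|\Gamma-\Id|\}.
\]
The summands are independent and $\E\Gamma=\Id$, so $\E\delta^2\le\E|\varphi(T)|^4/N\le A^2m/N$. Also $\Gamma\succeq(1-\delta)\Id$. Expanding each coordinate of $c$ in the basis gives $(1-\delta)\|c\|_2^2\le\|c\|_n^2$, and therefore
\[
(1-\delta)\|M\|_2\le\|c\|_n+(L+1)R .
\]
Taking root mean squares completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Insert $|w|\le(1-h)|w|+hM$ into \eqref{eq:gronwall} and apply Cauchy--Schwarz in $t$ to each term. Taking the $L^2$ norm over the base draw and using Assumption~\ref{ass:reg}(ii), we obtain
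\[
\rho\le e^L\sqrt\kappa\,\bigl(\|(1-h)w\|_\mu+\|M\|_2\,\|h\|_\mu\bigr).
\]
Now $\min(\rho,R)\le(1-\delta)\rho+\delta R$. With $r=\sqrt{m/N}$, Lemmas~\ref{lem:loo} and~\ref{lem:envelope} and Cauchy--Schwarz give
\[
\E\min(\rho,R)\le e^L\sqrt\kappa\,\bigl\{b_m+Rr+2(L+1)Rr\bigr\}+ARr,
\]
which is \eqref{eq:oracle}.

Both flows lie in $\mathcal Y$, so $\rho\le R$. If $N\ge1$, then \eqref{eq:approx} and the choice of $m$ bound both $b_m$ and $r$ by a constant times $N^{-\alpha/(2\alpha+d)}$. If $N<1$, then $\rho\le RN^{-\alpha/(2\alpha+d)}$. In either case
\[
\E\rho\le CN^{-\alpha/(2\alpha+d)} .
\]
Substitute this in \eqref{eq:decode}, with $(N,d,\alpha)=(n,d_Z+1,\alpha_Z)$ for component $Z$ and $(N,d,\alpha)=(n\pi_k^\star,p+1,\alpha_c)$ for component $k$. This gives the bound in expectation. Markov's inequality for $2\rho_Z+\sum_k\pi_k^\star\rho_k$ gives the bound in probability.\qed

\end{document}
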